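# What Joint Entropies Miss: A Square-Root Gap in the Query Complexity of Backdoor Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang and Seok showed that two families of $H$ backdoored classifiers can agree on the information carried by each single query and still need $\Theta(\log H)$ and $\Theta(H)$ adaptive queries to recover a trigger. We ask how much of this gap survives when the families agree on the information carried by *every set* of queries. We use their model, with a fixed source input, deterministic label feedback and a uniformly drawn victim, and assume that each victim has exactly one functional trigger. We construct families with $O(\sqrt H)$ labels that share all attack success rates, all response marginals, and all joint Shannon and Rényi entropies, yet have exact zero-error budgets $2$ and $\sqrt{2H}-O(1)$. Conversely, if every query set carries the same Shannon information about the trigger in two families, then budget $d\ge1$ in one forces budget $O(\sqrt{dH\log H})$ in the other. The proof is arithmetic: the information reveals which large primes can divide the number of victims consistent with a transcript. When victims have distinct triggers and all Rényi entropies agree, the largest ratio of budgets is $\Theta(\sqrt H)$. When victims may share a trigger, a ratio of $H^{1/2-\varepsilon}$ occurs with a number of labels depending only on $\varepsilon$.

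## 1 Introduction

In functional backdoor recovery, a defender queries an unknown member of a known family of classifiers until it can name a trigger that works. Hwang and Seok (2026) asked whether simple statistics of the family predict the number of queries needed. Their FAST and SLOW families have identical attack success rates (ASRs) and identical response marginals, so each query has the same entropy in both. The optimal budgets are nevertheless logarithmic and linear in the number $H$ of victims.

Their example works because FAST queries complement one another and SLOW queries are largely redundant. Joint entropy measures this kind of redundancy, and it tells their families apart. This suggests recording the information carried by every set of queries. That record contains every conditional mutual information among the responses and determines the optimal non-adaptive zero-error budget. We ask whether it also determines the adaptive budget.

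It does not, but it restricts the gap substantially. When each victim has one functional trigger, a logarithmic budget can no longer be paired with a linear one. The largest possible ratio of budgets is $H^{1/2+o(1)}$.

**Our contributions.** All results concern a fixed source, deterministic label feedback, and information computed under a uniform victim. The budgets below are zero-error budgets.

- **An exact separation.** For $H=m(m+1)/2$ with $m\ge3$, we give families with a bijection between victims and triggers and at most $3m$ labels. They match in ASR, in response marginals, and in every Shannon and Rényi entropy of every query set. Their budgets are $2$ and $m-1$ (Theorem 1). With distinct triggers, matched Rényi entropies and one budget equal to $2$, the other cannot exceed $m$ (Proposition 1).

- **A converse from Shannon information alone.** Suppose each victim has one functional trigger and the information about it is matched exactly. Then budget $d\ge1$ in one family implies budget $O(\sqrt{dH\log H})$ in the other, for any number of labels (Theorem 2). The same holds for the depth of optimal identification trees of arbitrary finite tables. With distinct triggers, matching only to within $1/(4H^2)$ still gives $O(d^{1/3}H^{2/3})$ (Proposition 2). If victims may have two functional triggers, a linear gap returns (Proposition 3).

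- **A separation with a fixed number of labels.** If victims may share their trigger, budgets of at most $\log_2H$ and at least $H^{1/2-\varepsilon}$ occur for infinitely many $H$. All joint entropies and all information about the trigger are matched, and the number of labels depends only on $\varepsilon$ (Theorem 3).

## 2 Related Work

**Functional recovery under matched statistics.** The model and the method of comparing matched families come from Hwang and Seok (2026). They match the entropy of single queries and prove no converse. We reuse their counting argument for sets of victims from which each query removes at most one member.

**What entropies determine.** James and Crutchfield (2016) exhibit distributions with equal entropies on all subsets of variables but different dependence structures. Read as tables, their dyadic and triadic distributions both have identification depth two. Thakor, Chan and Grant (2016) show that entropies characterize a distribution once suitable auxiliary variables are added. Our query set is fixed, so such variables are unavailable. The arithmetic content of the entropy of a rational distribution is developed by Leinster (2019), following Kontsevich. Agarwal, Ben-David and Blais (2026) study the information revealed to an adaptive decision tree, whereas our statistics concern query sets fixed in advance. We know of no earlier bounds on how far optimal depth can vary among tables with the same joint entropies.

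**Decision trees, sums modulo a prime, and codes.** Querying a certificate for the majority responses is a strategy of Moshkov (1983) and Hegedűs (1995). Alon et al. (1991) find unions of sets whose size is divisible by a prime. We need to reach an arbitrary residue, and use the subset-sum growth method of Erdős and Heilbronn (1964) and Olson (1968). Theorem 3 uses three standard tools: greedy Gilbert–Varshamov codes, coset masking (Ozarow and Wyner, 1984), and the even and odd vertices of a cube, which form a minimum trade (see Ghorbani et al., 2018).

## 3 Functional Backdoor Recovery and Joint Information

### 3.1 Families and Query Budget

A *family* consists of a set $\mathcal H$ of $H\ge2$ victims, a finite set $\mathcal Q$ of trigger candidates, and a public response table. Querying $q$ on victim $h$ returns the label $O_h(q)$. The target label is $0$. There is a single source input, so the ASR of $q$ on $h$ is $\mathbf 1\{O_h(q)=0\}$. Recovery succeeds if the output $q$ satisfies $O_h(q)=0$.

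A family has *unique triggers* if each victim $h$ has exactly one successful candidate, written $\phi(h)$. It has *private triggers* if, in addition, $\phi$ is injective. The main construction of Hwang and Seok has private triggers.

**Definition 1 (Recovery budget).** For $0\le\delta<1$, let $Q^\star(\delta)$ be the least number of queries within which some randomized adaptive algorithm succeeds with probability at least $1-\delta$ on every victim. Write $Q^\star=Q^\star(0)$.

By Lemma 2 of Hwang and Seok (2026), $Q^\star$ is the minimum depth of a correct deterministic decision tree.

Our upper bounds also cover *identification problems*. Here the table is any table with distinct rows, the algorithm must output $h$, and we set $\phi(h)=h$. In either setting, call a set of victims *pure* if $\phi$ is constant on it. Every impure set is split by some query, so $x$ remaining victims can always be resolved with $x-1$ queries.

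### 3.2 Information of a Query Set

For $S\subseteq\mathcal Q$, an *$S$-cell* is an equivalence class of victims that return the same labels on $S$. Let $U$ be uniform on $\mathcal H$, and let $O_U(S)$ be its vector of responses on $S$. Logarithms have base two.

**Definition 2 (Information function and profile).** The *information function* is the mutual information
$$I(S)=I\bigl(\phi(U);O_U(S)\bigr),\qquad S\subseteq\mathcal Q .$$
The *profile* $P(S)$ is the multiset of sizes of the $S$-cells.

If $\phi$ is injective, $I(S)$ is the joint Shannon entropy of the responses. The profile is equivalent to the list of all Rényi entropies of $O_U(S)$, since power sums determine a finite multiset.

For a cell $X$, put $X_z=\{h\in X:\phi(h)=z\}$. The full response vector determines $\phi(U)$, so $I(\mathcal Q)-I(S)$ is the conditional entropy of $\phi(U)$ given $O_U(S)$. Hence, with $0^0=1$,
$$
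R(S):=2^{H\,(I(\mathcal Q)-I(S))}=\prod_{X\text{ an }S\text{-cell}}\frac{|X|^{|X|}}{\prod_z|X_z|^{|X_z|}}. \tag{1}
$$

Whenever two families are compared, they have the same number of victims and the same query set.

## 4 Exact Separation under Matched Joint Entropies

### 4.1 Construction and Exact Query Budgets

Fix $m\ge3$. The victims are the pairs $(a,j)$ with $1\le j\le a\le m$, so $H=m(m+1)/2$. For $1\le i\le m$, define the *probe*
$$
\pi_i(a,j)=\begin{cases}0,& i=j,\\ j+1,& i=a>j,\\ 1,&\text{otherwise.}\end{cases}
$$
The two families arrange the victims into $m$ *groups* in different ways:
$$
\gamma^{\mathrm F}(a,j)=a,\qquad
\gamma^{\mathrm S}(a,j)=\begin{cases}a-1,& j<a,\\ m,& j=a.\end{cases}
$$
In both, group $u$ contains exactly one victim with second coordinate $j$ for each $j\le u$. For $m=4$, writing $aj$ for $(a,j)$, the groups are as follows.

| Group | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
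| FAST | 11 | 21, 22 | 31, 32, 33 | 41, 42, 43, 44 |
| SLOW | 21 | 31, 32 | 41, 42, 43 | 11, 22, 33, 44 |

There is one candidate $q_{(a,i)}$ for each victim $(a,i)$, and we call $i$ its *type*. Two victims return the same label to this candidate exactly when they have the same group and the same value of $\pi_i$. The victim $(a,i)$ is alone in its class, and this class receives label $0$. The other classes receive labels $1,2,\dots$ in non-increasing order of size, with ties broken arbitrarily. Both families thus have the private triggers $\phi(h)=q_h$.

**Theorem 1 (Separation under matched entropies).** *For $m\ge3$, FAST and SLOW use at most $3m$ labels. They have the same ASR for every victim and candidate, the same response marginal for every query, and the same $P(S)$ and $I(S)$ for every $S\subseteq\mathcal Q$. Their budgets are*
$$
Q^\star_{\mathrm F}=2,\qquad Q^\star_{\mathrm S}=m-1>\sqrt{2H}-\tfrac32 .
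$$
*Moreover, $Q^\star_{\mathrm S}(\delta)\ge\lceil(1-\delta)m\rceil-1$ for $0\le\delta<1$.*

Any query reveals the group. In FAST, every group has a probe that separates it completely. In SLOW, each probe removes only one victim from the last group. A query set chosen in advance cannot detect this difference through cell sizes: if it is nonempty and omits $t$ types, it leaves cells of sizes $1,\dots,t$ in both families, and otherwise only singletons. In particular, both families need $m-1$ non-adaptive queries. Appendix A.1 gives the proof.

### 4.2 Limits of the Separation

We write $Q_1^\star$ and $Q_2^\star$ for the budgets of two arbitrary families. The first bound uses only the min-entropy of each query set, that is, the size of its largest cell.

**Proposition 1 (Matched largest cells).** *Consider two families with private triggers, or two identification problems. If their largest $S$-cells have equal size for every $S$, then*
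$$Q_2^\star\le2\sqrt{H\,Q_1^\star}.$$
*If also $Q_1^\star\le2$ and $H=m(m+1)/2$, then $Q_2^\star\le m$.*

The proof, in Appendix A.2, collects the queries at the heavily visited nodes of an optimal tree for the first family. These queries leave only small cells in that family, and therefore in the second.

This argument fails for Shannon entropy, which is an average: one large hard cell can be offset by many small ones. Nevertheless, nearly the same bound holds.

**Theorem 2 (Matched Shannon information).** *Consider two families with unique triggers, or two identification problems, with any number of labels. If $I_1(S)=I_2(S)$ for every $S\subseteq\mathcal Q$, then*
$$
Q_2^\star\le65\sqrt{(Q_1^\star+2)\,H\,\lceil\log H\rceil}.
$$

To see the idea, fix a prime $p$ and ask enough queries that every impure cell of the first family has fewer than $p$ victims. Then $p$ does not occur in the factorization of $R(S)$, however many further queries are added. The second family has the same $R(S)$, so the sizes of its unresolved cells must avoid the multiples of $p$. A hard cell cannot do this, because it can be trimmed in enough ways to reach every residue modulo $p$. Appendices A.3–A.5 give the proof.

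**Corollary 1 (Largest ratio of budgets).** *Consider pairs of families with private triggers and at most $H$ victims. If all profiles agree, the largest ratio $Q_2^\star/Q_1^\star$ is $\Theta(\sqrt H)$. If only the information functions are required to agree, it is $\Omega(\sqrt H)$ and $O(\sqrt{H\log H})$. Both statements remain true when ASRs and response marginals must also agree.*

The lower bounds follow from Theorem 1 with the largest admissible $m$. The upper bounds follow from Proposition 1 and Theorem 2, since $Q_1^\star\ge1$.

### 4.3 Approximate Matching and Several Triggers

Theorem 2 uses exact equality. A weaker bound, which still excludes a logarithmic-versus-linear separation, holds at polynomial precision.

**Proposition 2 (Approximately matched information).** *Consider two families with private triggers, or two identification problems. If $|I_1(S)-I_2(S)|<1/(4H^2)$ for every $S$, then*
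$$Q_2^\star\le5\,(Q_1^\star H^2)^{1/3}.$$

Some restriction on the success sets is necessary, because entropies do not record which label is the target.

**Proposition 3 (Linear gap with two triggers).** *For $n\ge1$ and $H=2^{n+1}$, there are two families with four labels in which every victim has one or two successful candidates and distinct victims have distinct success sets. They have the same ASRs, response marginals and profiles, and their budgets are $n$ and $H/2-1$.*

Since the success set identifies the victim here, the information about the success set is matched as well. Appendices A.6 and A.7 prove these two propositions.

## 5 Separation with a Fixed Number of Labels

In Theorem 1 the number of labels grows with $H$, whereas a classifier usually has a fixed set of classes. The exponent $1/2$ can be approached under this restriction if victims may share a trigger.

**Theorem 3 (Fixed label set).** *Let $b\ge3$ and $k\ge1$ be integers, and put $M=2^{bk}$ and $m=M^{b-2}$. There are two families with unique triggers, at most $2^{(b+1)^2}+1$ labels, and $H$ victims, where $Mm\le H\le5M^{2b}$, such that:*

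1. *their ASRs agree, as do their joint response distributions on every set of at most $k$ queries;*
2. *$P(S)$ and $I(S)$ agree for every $S\subseteq\mathcal Q$;*
3. *$Q^\star_{\mathrm F}\le\log H$ and $Q^\star_{\mathrm S}=m-1\ge(H/5)^{1/2-1/b}-1$.*

*Also $Q^\star_{\mathrm S}(\delta)\ge\lceil(1-\delta)m\rceil-1$ for $0\le\delta<1$. Both tables have distinct rows, and their identification budgets are at most $\log H$ and at least $m-1$, respectively.*

With few labels, a victim's group must be spelled out by several *address* queries. A query set can then read part of the address and merge groups, which destroys the matching in Theorem 1. We first mask the addresses so that any $k$ of their digits look the same in both families. For each larger set of digits, we add easily identified victims that cancel the discrepancy in the profile. Inclusion–exclusion ensures that each correction acts on only its own set of digits. Appendix A.8 gives the construction and proof.

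## 6 Conclusion

The information carried by all query sets does not determine the adaptive cost of backdoor recovery. With one functional trigger per victim, however, it confines the ratio of budgets to $H^{1/2+o(1)}$, and this exponent is attained. We have not settled whether the factor $\sqrt{\log H}$ in Theorem 2 is necessary, whether the exponent $2/3$ in Proposition 2 is optimal, or how large the gap can be with a small label set such as ten classes.

## Reproducibility Statement

The results are theoretical, and no experiments were run. Appendix A contains all proofs. Beyond elementary information theory, they use Bertrand's postulate and the Cauchy–Davenport inequality, which states that $|A+B|\ge\min\{p,|A|+|B|-1\}$ for a prime $p$ and nonempty $A,B\subseteq\mathbb Z_p$.

## References

- A. Agarwal, S. Ben-David and E. Blais. The information complexity of decision trees. arXiv:2609.12164, 2026.
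- N. Alon, D. Kleitman, R. Lipton, R. Meshulam, M. Rabin and J. Spencer. Set systems with no union of cardinality 0 modulo $m$. *Graphs and Combinatorics* 7, 1991.
- P. Erdős and H. Heilbronn. On the addition of residue classes mod $p$. *Acta Arithmetica* 9, 1964.
- E. Ghorbani, S. Kamali, G. B. Khosrovshahi and D. S. Krotov. On the volumes and affine types of trades. arXiv:1810.02296, 2018.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
- Y. Hwang and B. Seok. What response marginals miss: Adaptive query complexity of functional backdoor recovery. arXiv:2610.07771, 2026.
- R. G. James and J. P. Crutchfield. Multivariate dependence beyond Shannon information. arXiv:1609.01233, 2016.
- T. Leinster. Entropy modulo a prime. arXiv:1903.06961, 2019.
- M. Moshkov. Conditional tests. *Problemy Kibernetiki* 40, 1983.
- J. E. Olson. An addition theorem modulo $p$. *Journal of Combinatorial Theory* 5, 1968.
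- L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal* 63, 1984.
- S. Thakor, T. Chan and A. Grant. Characterising probability distributions via entropies. arXiv:1602.03618, 2016.

## A Proofs of Results

### A.1 Proof of Theorem 1

We begin with the counting argument of Hwang and Seok.

**Lemma 1.** *Suppose that $m$ victims have pairwise disjoint sets of correct outputs, and that every query gives the same label to all but at most one of them. Then $Q^\star(\delta)\ge\lceil(1-\delta)m\rceil-1$.*

*Proof.* By induction on $d$, these victims reach at most $d+1$ leaves of a deterministic tree of depth $d$. Each leaf is correct for at most one of them. Averaging over the algorithm's randomness gives $(1-\delta)m\le d+1$. ∎

**ASRs and labels.** In both families $O_h(q)=0$ exactly when $q=q_h$, so the ASRs agree. The probe $\pi_i$ takes values in $\{0,1\}$ on every group except possibly one, which has at most $m$ victims. Each query therefore has at most $2(m-1)+m\le3m$ classes.

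**Profiles and marginals.** The profiles agree for $S=\varnothing$. Let $S\ne\varnothing$, let $T$ be its set of types, and let $i_1<\dots<i_t$ be the types outside $T$. The $S$-cells are the level sets of the group together with $(\pi_i)_{i\in T}$.

If $a\in T$ or $j\in T$, these probes reveal the second coordinate of $(a,j)$. Second coordinates are distinct within a group, so $(a,j)$ is a singleton cell.

The remaining victims are the $t(t+1)/2$ pairs $(i_x,i_y)$ with $y\le x$. All probes in $T$ equal $1$ on them, so they are divided by group only.

- In FAST, group $i_x$ contains $x$ of them, for $1\le x\le t$.
- In SLOW, group $i_x-1$ contains $x-1$ of them, for $2\le x\le t$, and group $m$ contains $t$ of them.

Both lists of sizes are $1,\dots,t$. The profiles agree, and hence so do the information functions. For a single query, label $0$ occurs once and the other labels are assigned in order of class size, so the marginals agree too.

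**FAST.** Any query reveals the group $u$, and a query of type $u$ then identifies the victim. One query is insufficient, since it leaves a cell of size $m-1\ge2$.

**SLOW.** One query leaves at most $m-1$ victims, and $m-2$ further queries resolve them. The victims $(j,j)$ satisfy the hypothesis of Lemma 1, which gives the lower bounds. Finally, $2H<(m+\frac12)^2$. ∎

### A.2 Proof of Proposition 1

**Lemma 2.** *Consider a family with unique triggers, or an identification problem, with budget $d$. For each integer $s\ge2$ there is a set $S_0$ of at most $dH/s$ queries such that, for every $S\supseteq S_0$, every $S$-cell with at least $s$ victims is pure.*

*Proof.* In an optimal tree, mark each internal node reached by at least $s$ victims. Each of the $d$ levels has at most $H/s$ marked nodes. Let $S_0$ consist of their queries.

Let $X$ be an $S$-cell with $|X|\ge s$. Any internal node reached by all of $X$ is marked, so its query is constant on $X$. Starting at the root, all of $X$ therefore reaches a single leaf, and $X$ is pure. ∎

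Put $d=Q_1^\star\ge1$ and apply Lemma 2 to the first family with $s=\lceil\sqrt{dH}\rceil$. Pure cells are singletons, so every $S_0$-cell has at most $s-1$ victims. The same then holds in the second family, giving
$$Q_2^\star\le dH/s+s-2\le2\sqrt{dH}.$$

Now let $d\le2$ and $H=m(m+1)/2$. Let $n_1\ge n_2\ge\cdots$ be the class sizes at the root of an optimal tree, padded with zeros. Some $t\in\{0,\dots,m-1\}$ has $n_{t+1}\le m-t$, since otherwise the sizes sum to more than $H$.

Take the root query and the second queries used for the $t$ largest classes. These at most $t+1$ queries leave cells of size at most $m-t$ in the first family, and hence in the second. Thus $Q_2^\star\le(t+1)+(m-t-1)=m$. ∎

### A.3 Hard Cells Contain Large Stars

Let $X$ be an $S_0$-cell and let $s\ge2$ be an integer. An *$s$-star in $X$* consists of an $S_1$-cell $V\subseteq X$ for some $S_1\supseteq S_0$, a query set $J$ disjoint from $S_1$, and labels $(c_q)_{q\in J}$. We require that the sets
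$$E(h)=\{q\in J:O_h(q)\ne c_q\},\qquad h\in V,$$
satisfy two conditions for each $q\in J$:

- $E(h)=\{q\}$ for some $h\in V$;
- $q\in E(h)$ for at most $s-1$ victims $h\in V$.

The *size* of the star is $|J|$.

**Lemma 3.** *In a family with unique triggers, or an identification problem, suppose that every $s$-star in $X$ has size at most $\ell$. Then $X$ can be resolved with at most $H/s+\ell+s-2$ further queries.*

*Proof.* As long as there is a query all of whose responses eliminate at least $s$ remaining victims, ask it. This uses at most $H/s$ queries. Let $V$ be the remaining cell, and let $S_1$ consist of $S_0$ and the queries just asked.

For each $q\in\mathcal Q$, let $c_q$ be a most frequent response on $V$. At most $s-1$ victims of $V$ give another response. Put $D(h)=\{q\in\mathcal Q:O_h(q)\ne c_q\}$, and let $J$ be an inclusion-minimal set meeting every nonempty $D(h)$ with $h\in V$.

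By minimality, $J$ avoids $S_1$, and each $q\in J$ satisfies $D(h)\cap J=\{q\}$ for some $h$. We have thus found an $s$-star, so $|J|\le\ell$.

Ask all of $J$. If every response is $c_q$, the remaining victims have $D(h)=\varnothing$. Their rows are identical, so they form a pure set. Otherwise at most $s-1$ victims remain, and $s-2$ queries finish. ∎

### A.4 Large Stars Contain Cells of Size Divisible by $p$

The following growth estimate is of the kind used by Erdős and Heilbronn and by Olson.

**Lemma 4.** *Let $p$ be prime, let $\varnothing\ne A\subsetneq\mathbb Z_p$, and put $a=\min\{|A|,p-|A|\}$. If $W'\subseteq\mathbb Z_p\setminus\{0\}$ has size $u$ with $1\le u\le a$, then some $w\in W'$ satisfies $|(A+w)\setminus A|\ge u/6$.*

*Proof.* Let $\lambda(y)=|(A+y)\setminus A|=\frac12|(A+y)\triangle A|$. This function is subadditive, vanishes at $0$, and is unchanged when $A$ is replaced by its complement. We may therefore assume $|A|=a$.

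Put $j=\lceil2a/u\rceil\le3a/u$. By Cauchy–Davenport, the $j$-fold sumset of $W'\cup\{0\}$ has at least $\min\{p,ju+1\}\ge2a$ elements. Since $\sum_y|A\cap(A+y)|=a^2$, one of these elements $y$ has $\lambda(y)\ge a/2$. By subadditivity, some $w\in W'$ has $\lambda(w)\ge a/(2j)\ge u/6$. ∎

**Lemma 5.** *Let $p\le H$ be prime and put $r=\lceil\log H\rceil$. Let $E_1,\dots,E_N$ be subsets of $J$, possibly empty or repeated, with $N\le H$. Suppose that every singleton of $J$ occurs among them and that every element lies in at most $p-1$ of them. If $|J|>30rp+3$, then there is a nonempty $T\subseteq J$ such that $p$ divides $|\{i:E_i\subseteq T\}|$.*

*Proof.* We seek a nonzero $x\in\{0,1\}^J$ at which
$$g(x)=\sum_{i=1}^N\prod_{q\in E_i}x_q$$
is divisible by $p$.

**Reducing the degree.** A uniformly random subset of $J$ has expected size $|J|/2$. In expectation it contains at most $H2^{-r-1}\le1/2$ of the sets $E_i$ with $|E_i|>r$. Deleting one element from each such set shows that some subset of size at least $(|J|-1)/2$ contains none of them.

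Fix all variables outside this subset to $0$, and one variable inside it to $1$. More than $15rp$ variables remain *free*, and every surviving monomial has degree at most $r$.

**Invariant.** In each round we *reserve* one free variable and fix some others. After substituting all fixed values, we maintain
$$
g=\sum_{v\text{ reserved}}w_vx_v+g'(\text{free variables}), \tag{2}
$$
where the $w_v$ are integers and $g'$ is the sum of the restricted original monomials that contain no reserved variable. Let $A\subseteq\mathbb Z_p$ be the set of subset sums of the $w_v$. Initially $A=\{0\}$. We continue while $A\ne\mathbb Z_p$.

**One round.** Choose a free variable $x_v$ and write $g'=x_v\psi+g''$, where $\psi$ and $g''$ do not involve $x_v$. Then $\psi$ is a sum of at most $p-1$ monomials of degree at most $r-1$. One of them is the constant $1$, arising from $\{v\}$. Hence the set $W$ of values of $\psi$ on Boolean inputs lies in $\{1,\dots,p-1\}$.

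Put $a=\min\{|A|,p-|A|\}$ and $u=\min\{|W|,a\}$. Let $W'$ consist of the $u$ smallest members of $W$. Choose $w\in W'$ by Lemma 4, and choose a Boolean point $y$ with $\psi(y)=w$. We make $\psi$ identically $w$ by fixing a few variables to their values in $y$.

- Start from the all-zero point. While some monomial is $1$ at $y$ but $0$ at the current point, set its variables to $1$. Each step strictly increases $\psi$ and keeps it at most $w$. There are at most $u-1$ steps, each setting at most $r-1$ variables.
- Separately, start from the all-one point. While some monomial is $0$ at $y$ but $1$ at the current point, set to $0$ one of its variables that is $0$ in $y$. Each step strictly decreases $\psi$, so there are at most $|W|-1$ steps.

Fix the variables set in these two procedures. Both agree with $y$, and together they force every monomial of $\psi$ to its value at $y$. Reserve $x_v$ with $w_v=w$. This preserves (2), uses at most $(r-1)u+|W|$ free variables, and increases $|A|$ by at least $u/6$.

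**Counting the variables used.** Since $|A|\le p$, the values of $u$ over all rounds sum to at most $6p$. A round with $u=|W|$ uses at most $ru$ variables.

Any other round has $u=a$ and uses at most $ru+p$ variables. If $|A|\le p/2$, such a round multiplies $|A|$ by at least $7/6$. This happens at most $5\log p$ times, since $(7/6)^5>2$. If $|A|>p/2$, it multiplies $p-|A|$ by at most $5/6$. This happens at most $1+4\log(p/2)\le4\log p$ times, since $(6/5)^4>2$.

Any sequence of rounds therefore uses at most $6rp+9p\log p\le15rp$ variables, so a free variable is always available. Each round enlarges $A$, so the process ends with $A=\mathbb Z_p$. Set the remaining free variables to $0$. By (2), the reserved variables can be chosen to make $g\equiv0\pmod p$. The resulting point is nonzero because one variable was fixed to $1$ at the start. ∎

### A.5 Proof of Theorem 2

Put $d=Q_1^\star$ and $r=\lceil\log H\rceil$. We show that every prime $p$ satisfies
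$$
Q_2^\star\le\frac{(d+2)H}{p}+32rp. \tag{3}
$$
For $p>H$ this follows from $Q_2^\star\le H-1$, so let $p\le H$.

**Initial queries.** Call a trigger *popular* if at least $p$ victims of the second family share it. There are at most $H/p$ popular triggers, and none in an identification problem. Let $S_0$ consist of the popular triggers and the queries that Lemma 2 supplies for the first family with $s=p$. Then $|S_0|\le(d+1)H/p$.

**The prime $p$ in $R(S)$.** Let $S\supseteq S_0$, and let $\nu_p$ denote the exponent of $p$ in a positive rational number. A pure cell contributes the factor $1$ to (1). In the first family every impure $S$-cell has fewer than $p$ victims, so $\nu_p(R(S))=0$. By hypothesis, $R(S)$ is the same in both families.

In the second family, suppose that an $S$-cell contains a victim with a popular trigger. That trigger belongs to $S$, so every victim of the cell returns $0$ to it. Triggers are unique, so the cell is pure. Consequently every impure $S$-cell $X$ has $|X_z|<p$ for all $z$, and (1) gives
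$$
0=\nu_p(R(S))=\sum_{X\text{ impure}}|X|\,\nu_p(|X|).
$$
All terms are nonnegative. Thus, for every $S\supseteq S_0$, no impure $S$-cell of the second family has size divisible by $p$.

**Recovery in the second family.** Ask $S_0$. If the resulting cell $X$ is pure, stop. Otherwise $|X_z|<p$ for all $z$, so every subset of $X$ with at least $p$ victims is impure. Hence no $S$-cell inside $X$, with $S\supseteq S_0$, has size divisible by $p$.

Consider a $p$-star in $X$. For nonempty $T\subseteq J$, the set $\{h\in V:E(h)\subseteq T\}$ is nonempty and is an $(S_1\cup(J\setminus T))$-cell. Its size is therefore not divisible by $p$, and Lemma 5 gives $|J|\le30rp+3$. By Lemma 3,
$$
Q_2^\star\le\frac{(d+1)H}{p}+\frac Hp+(30rp+3)+p-2,
$$
which implies (3).

**Choice of prime.** Let $\xi=\sqrt{(d+2)H/r}\ge1$. Bertrand's postulate gives a prime in $[\xi,2\xi]$. For this prime, (3) is at most $65\sqrt{(d+2)Hr}$. ∎

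### A.6 Proof of Proposition 2

Put $d=Q_1^\star$ and $s=\lceil(d^2H)^{1/3}\rceil$. Since $1\le d<H$, we have $2\le s\le H$. Take $S_0$ from Lemma 2 for the first family. Its $S_0$-cells have at most $s-1$ victims, so at most $H(s-2)/2$ pairs of its victims share an $S_0$-cell.

Consider an $s$-star in an $S_0$-cell of the second family. At most $H$ pairs $\{q,q'\}\subseteq J$ occur as a set $E(h)$. Fix any other pair and put $S=S_1\cup(J\setminus\{q,q'\})$.

**Dependence in the second family.** On the $S$-cell $Y=\{h\in V:E(h)\subseteq\{q,q'\}\}$, the events $O_U(q)\ne c_q$ and $O_U(q')\ne c_{q'}$ are disjoint. Each has conditional probability at least $1/|Y|$. The product of the two conditional marginals thus gives mass at least $|Y|^{-2}$ to an event of joint probability zero.

The mutual information of the two responses on $Y$ is therefore at least $-\log(1-|Y|^{-2})\ge|Y|^{-2}$. Weighting by $|Y|/H$ gives
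$$
I\bigl(O_U(q);O_U(q')\mid O_U(S)\bigr)\ge H^{-2}.
$$

**Dependence in the first family.** Since $\phi$ is injective, the left side equals
$$I(S\cup\{q\})+I(S\cup\{q'\})-I(S)-I(S\cup\{q,q'\}).$$
By the hypothesis, it is also positive in the first family. Hence both queries are nonconstant on some $S$-cell of that family.

This cell contains two victims that differ on both queries. Indeed, take two that differ on $q$. If they agree on $q'$, a third victim with another response to $q'$ differs on $q$ from one of them.

The two victims found share an $S_0$-cell, and $\{q,q'\}$ is exactly the set of queries in $J$ on which they differ. Distinct query pairs thus give distinct victim pairs, so
$$
\binom{|J|}{2}\le H+\frac{H(s-2)}2=\frac{Hs}{2}.
$$
It follows that $|J|\le\sqrt{Hs}+1$. By Lemma 3 and $s\le\min\{H,2(d^2H)^{1/3}\}$,
$$
Q_2^\star\le\frac{(d+1)H}{s}+\sqrt{Hs}+s-1\le\frac{2dH}{s}+2\sqrt{Hs}\le(2+2\sqrt2)(dH^2)^{1/3}.\qquad∎
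$$

### A.7 Proof of Proposition 3

Let $m=2^n$. The victims are $(c,j)$ with $c\in\{0,1\}$ and $0\le j<m$. Write $\operatorname{bit}_l(j)$ for the $l$-th binary digit of $j$. There are three kinds of query.

- For $0\le i<m$, query $v_i$ returns $0$ if $j=i$, and $1$ otherwise.
- Query $z$ returns $0$ if $c=1$, and $1$ otherwise.
- For $0\le l<n$, query $p_l$ returns $2+\operatorname{bit}_l(j)$ when $c=0$ in FAST and when $c=1$ in SLOW. Otherwise it returns $1$.

In both families the success sets are $\{v_j\}$ for $(0,j)$ and $\{v_j,z\}$ for $(1,j)$. Each query has the same label counts in both. The map $(c,j)\mapsto(1-c,j)$ carries every query's partition in FAST to its partition in SLOW, so all profiles agree.

In FAST, ask $p_0$. Return $z$ on response $1$, and otherwise read the remaining bits of $j$. This takes at most $n$ queries. Fewer cannot suffice, since the $m$ victims with $c=0$ need different outputs and give at most two responses to each query.

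In SLOW, those $m$ victims satisfy the hypothesis of Lemma 1. Asking all but one of the $v_i$ gives the matching upper bound $m-1$. ∎

### A.8 Proof of Theorem 3

Let $\mathbb F$ be the field with $f=2^b$ elements and put $n=bk$. Then $M=2^n=f^k$ and $m=f^{n-2k}\ge M$. Write $B_*=\{0,\dots,m-1\}$.

**Base rows.** A *base row* is a pair $(a,j)$ with $0\le j\le a<m$. For $i\in B_*$ and $0\le l<\log m$, the probe $v_{i,l}$ returns
$$
v_{i,l}(a,j)=\begin{cases}0,& i=j,\ l=0,\\ 4,& i=j,\ l>0,\\ 2+\operatorname{bit}_l(j),& i=a>j,\\ 1,&\text{otherwise.}\end{cases}
$$
No other query will return $0$, so a victim with base row $(a,j)$ has the unique trigger $v_{j,0}$.

A *view* is a set of probes, possibly together with the function $\phi$. Fix a view. For a set $Y$ of base rows, let $Z(Y)$ be the integer vector whose entry with index $s\ge2$ counts the classes of size $s$ into which the view divides $Y$. For $j\in B\subseteq B_*$, put
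$$
\operatorname{Diag}(B)=\{(i,i):i\in B\},\qquad Y_{j,B}=\{(j,i):i\in B,\ i<j\}.
$$
We claim that
$$
\sum_{j\in B}\Bigl[Z\bigl(Y_{j,B}\cup\{(j,j)\}\bigr)-Z(Y_{j,B})\Bigr]=Z(\operatorname{Diag}(B)). \tag{4}
$$
It suffices to show that the term with index $j$ equals
$$Z(\operatorname{Diag}(B\cap[0,j]))-Z(\operatorname{Diag}(B\cap[0,j-1])),$$
since these differences telescope. If the view contains $\phi$ or some $v_{j,l}$, then $(j,j)$ is alone in its class in both sets that contain it, and both differences vanish. Otherwise the view cannot distinguish $(j,i)$ from $(i,i)$ for $i<j$, and the differences again agree. This proves (4).

**Masks.** Choose $n$ columns in $\mathbb F^{2k}$ in turn, each outside the span of every set of at most $k-1$ earlier columns. This is possible because these spans cover at most $2^nf^{k-1}<f^{2k}$ vectors.

The row space $C\subseteq\mathbb F^n$ of the resulting matrix satisfies $M\le|C|\le M^2$. Its projection $C_J$ onto a coordinate set $J$ is all of $\mathbb F^J$ whenever $|J|\le k$. Choose $\alpha_0,\dots,\alpha_{m-1}$ in distinct cosets of $C$.

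For $L\subseteq[n]$, let $\Pi_L$ be the partition of $B_*$ in which $i$ and $j$ share a block exactly when $(\alpha_i-\alpha_j)|_L\in C_L$. Let $B_L(j)$ be the block containing $j$.

**Items.** An *item* has a base row, a tag $\theta$, a switch vector $x\in\{0,1\}^n$ and an offset $\alpha\in\mathbb F^n$.

The *seed* has one item for each $j\in B_*$. Its base row is $(j,j)$ and its switch vector is $0$. Its offset is $\alpha_j$ in FAST and $0$ in SLOW.

For nonempty $G\subseteq[n]$, $j\in B\subseteq B_*$ and $\sigma\in\{\pm1\}$, the *gadget* $(G,B,j,\sigma)$ has the following items, all with offset $0$:

- one item for each base row in $Y_{j,B}$, with $x=0$;
- one item with base row $(j,j)$ for each $x$ supported in $G$ such that $(-1)^{|x|}$ equals $\sigma$ in FAST, or $-\sigma$ in SLOW.

For every $L\subseteq G\subseteq[n]$ with $|L|>k$, and every $j\in B_*$, include the two gadgets
$$
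(G,B_*,j,\sigma)\quad\text{and}\quad(G,B_L(j),j,-\sigma),\qquad\sigma=(-1)^{|G\setminus L|}.
$$
Repeated gadgets are kept as separate copies. There are at most $2\cdot3^nm\le2M^2m=2M^b$ gadgets, each with at most $m+2^{n-1}\le2m$ items.

**Tags.** Put $t=f^{b+1}$. The seed and each gadget receive their own tag in $[t]^n$, shared by all their items. We require distinct tags to agree in at most $k$ positions. A chosen tag excludes at most $2^nt^{n-k-1}$ words, so a greedy choice supplies at least $t^{k+1}/M=tM^b$ tags, which is enough.

**Victims and queries.** A victim is an item together with a mask $\mu\in C$. Probes act on its base row. For $l\in[n]$, the *address query* $p_l$ returns
$$(\theta_l,\ x_l,\ (\alpha+\mu)_l),$$
encoded as a label between $1$ and $2tf=2^{(b+1)^2}$.

The two families have equally many items with each base row, so their victims can be indexed to make the ASRs agree. Their common size satisfies
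$$Mm\le H\le M^2(m+4M^2m^2)\le5M^{2b}.$$

Fix a view and a set $J\subseteq[n]$ of address queries. We show that together they divide the two families into classes with the same multiset of sizes.

**Case $|J|\le k$.** For a seed item, $(\alpha+\mu)|_J$ is uniform on $\mathbb F^J$ whatever the offset. Every gadget has $|G|>k$, so $G\setminus J$ is nonempty. Flipping a switch in $G\setminus J$ on the items with base row $(j,j)$ turns the FAST version into the SLOW version without changing any observed response.

The joint distribution of the base row and the responses on $J$ is therefore the same in both families. This also proves assertion 1.

**Case $|J|>k$.** Call two items equivalent if their base rows agree under the view, their tags and switches agree on $J$, and the difference of their offsets restricts to an element of $C_J$. A class of $s$ equivalent items produces $|C_J|$ classes of victims, each of size $s|C|/|C_J|$.

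It is thus enough to compare classes of items. The item totals are equal, so we need only count classes of size at least two. The tags separate the seed and all gadgets from one another, so their contributions add. Define
$$
\Delta_L=Z(\operatorname{Diag}(B_*))-\sum_{B\in\Pi_L}Z(\operatorname{Diag}(B)).
$$
We compute the FAST count minus the SLOW count.

The seed contributes $-\Delta_J$, because its offsets divide it according to $\Pi_J$ in FAST and do not divide it in SLOW.

A gadget with $G\not\subseteq J$ contributes $0$, by the same flip as before. If $G\subseteq J$, each of its items with $x\ne0$ is alone in its class. The items with $x=0$ have base rows $Y_{j,B}\cup\{(j,j)\}$ in the even version and $Y_{j,B}$ in the odd version. The gadget $(G,B,j,\sigma)$ then contributes
$$\sigma\Bigl[Z\bigl(Y_{j,B}\cup\{(j,j)\}\bigr)-Z(Y_{j,B})\Bigr].$$
Summing over $j$ by (4), and then over $L$ and $G$, the gadgets contribute
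$$
\sum_{\substack{L\subseteq J\\|L|>k}}\Delta_L\sum_{L\subseteq G\subseteq J}(-1)^{|G\setminus L|}=\Delta_J .
$$
This cancels the contribution of the seed.

Views without $\phi$ now give equality of all profiles. Views with $\phi$ give equality of the entropies of $(O_U(S),\phi(U))$ for every $S$, including $S=\varnothing$. Together these prove assertion 2.

**Budgets.** In FAST, ask all $n$ address queries. The tag identifies the seed or the gadget. In the seed, $\alpha_j+\mu$ determines $j$ and $\mu$. In a gadget $(G,B,j,\sigma)$, the address determines $x$ and $\mu$, and the $\log m$ probes $v_{j,l}$ determine the base row. The victim is identified within $n+\log m=\log(Mm)\le\log H$ queries. In particular the FAST rows are distinct, and so are the SLOW rows, because the profiles at $S=\mathcal Q$ agree.

In SLOW, the $m$ seed victims with $\mu=0$ have identical addresses and distinct triggers, and each probe isolates exactly one of them. Lemma 1 gives the lower bounds for both recovery and identification. Asking all but one of the triggers $v_{j,0}$ achieves recovery with $m-1$ queries. Finally,
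$$m=M^{b-2}\ge(H/5)^{(b-2)/(2b)}=(H/5)^{1/2-1/b}.\qquad∎$$
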